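# A Sharp log log Limit on the Stabilizing Term of Critic-Only Integral Reinforcement Learning for Planar Two-Input Plants near the Origin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Critic-only integral reinforcement learning (IRL) replaces the initial stabilizing controller by a stabilizing term, which acts on the weights whenever a Lyapunov function stops decreasing. Mishra and Ghosh strengthened this term with a variable gain. This paper determines how long such a term can hold a plant with two states and two tanh-saturated inputs. The other learning parameters are fixed, and there is no probing noise. At the origin, the two input channels are assumed to be moderately coupled in weight space, and neither orthogonal nor of equal length. The term can then drive the state around a circle while it multiplies large weights by an explicit factor in every half-turn.

For every Lipschitz drift and almost every initial weight vector, there is a state of any norm $r\le(\log\beta)^{-2}$ on the switching surface that grows by a fixed factor within time $O(r\log\log\beta)$. This holds for every switched scalar gain bounded by a large number $\beta$. For the gain of Mishra and Ghosh, with $r$ above a fixed power of $1/\beta$, the worst-case time is found with its exact leading constant. Under a further sign condition on the actuators, the same mechanism makes sufficiently unstable linear plants diverge from small initial states.

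## I. Introduction

IRL removes the drift dynamics from the Bellman equation [1], and it has been extended to tracking with actuator constraints [2]. These schemes start from a stabilizing controller. Dierks and Jagannathan [3] proposed to avoid that requirement by adding a switched gradient term to the critic update. Liu et al. [4] adapted the term to saturated inputs.

Mishra and Ghosh [5] brought the term into IRL and multiplied it by a power of the Lyapunov derivative, so that it reacts more strongly to greater instability. A related law appears in [6]. The boundedness assumptions of [5] are justified by the claim that this term confines the trajectories. This raises the question of how much confinement a larger or better designed gain can provide.

Earlier cautionary results address other mechanisms. Osinenko et al. [7] found a gap in a stability argument for a robustified actor. Chitour et al. [8] determined the worst decay rate of linear gradient estimators, which deteriorates at high gain. Josz and Li [9] studied minima at infinity of a fixed objective. To the best of the author's knowledge, no sharp limit is known for the switched term of [3]–[5].

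The obstruction found here comes from the motion of the state, and it occurs at arbitrarily weak coupling. The results concern planar plants with two moderately coupled channels that are neither orthogonal nor of equal length. They describe small states as the stabilizing gain $\beta$ grows with all other parameters fixed. The contributions are as follows.

- No switched scalar gain bounded by $\beta$ can guarantee to keep a state of norm $r\le(\log\beta)^{-2}$ from growing by a fixed factor for longer than $O(r\log\log\beta)$. This is true for every Lipschitz drift (Theorem III.1).
- For $r$ above a fixed power of $1/\beta$, the gain of [5] attains this order. The exact leading constant is independent of the drift, the cost and both variable-gain exponents (Theorem III.2).
- The failure can be irreversible. For an open set of designs, the law of [4] loses one fixed, locally stabilizable linear plant at every large gain, from states that tend to zero. The variable learning rate of [5] does not prevent this loss over a range of gains that extends beyond exponential in the unstable pole (Theorem III.3).

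Three known ideas enter the proofs. At high gain the weights are pushed along by a moving constraint, as in Moreau's sweeping process [10]. The least saturated unit dominates an exponentially tailed gradient, as in Soudry et al. [11]. Alternating between harmless motions can produce an outward spiral, as in switched systems [12].

Section II states the control problem, Section III proves the limits on the update law, Section IV gives explicit examples, and Section V concludes.

## II. Optimal regulation problem and value function approximation

### A. Preliminaries

Consider the problem of [5] with zero reference, unit saturation level and unit input weight:

$$\dot x=f(x)+gu,\qquad x\in\mathbb R^2,\quad u\in[-1,1]^2. \tag{1}$$

**Assumption 1.** The drift is locally Lipschitz and $|f(x)|\le L_f|x|$. The matrix $g=[g_1,g_2]$ is constant and invertible.

The cost is $\int_0^\infty e^{-\gamma t}(x^TQx+U(u))\,dt$, where $\gamma\ge0$, $Q\succ0$ and $U(u)=2\sum_i\int_0^{u_i}\tanh^{-1}v\,dv$. Note that $0\le U\le4\log2$. For planar vectors, $a\times b=a_1b_2-a_2b_1$.

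### B. Approximation of value function

The critic is $\hat V=w^T\vartheta(x)$, and its policy is

$$u=-\tanh\tau,\qquad \tau=\Phi(x)^Tw,\qquad \Phi(x)=\tfrac12\nabla\vartheta(x)\,g. \tag{2}$$

The two columns of $\Phi(0)$ are called the *channels*.

**Assumption 2 (moderate coupling).** The regressor $\vartheta$ is $C^2$, $\vartheta(0)=0$, and

$$\Gamma=\Phi(0)^T\Phi(0)=\begin{pmatrix}A&B\\B&C\end{pmatrix},\qquad |B|<\min(A,C).$$

In particular, the regressor has linear terms, as does the one simulated in [5]. Exchanging the inputs or reversing one of them does not change the closed loop. It is therefore assumed that $A\ge C>B\ge0$. Define

$$\Lambda=\frac{(A-B)(C+B)}{(A+B)(C-B)},\qquad \Pi=\frac{|g_1+g_2|+|g_1-g_2|}{|\det g|}. \tag{3}$$

The numerator of $\Lambda$ exceeds its denominator by $2B(A-C)$. Hence $\Lambda>1$ unless the channels are orthogonal or of equal length, in which case $\Lambda=1$. Assumptions 1 and 2 hold throughout.

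## III. Limits of the variable gain stabilizing term

### A. Update law and holding time

For a reinforcement interval $T>0$, let

$$\Delta\vartheta=e^{-\gamma T}\vartheta(x(t))-\vartheta(x(t-T)),\qquad \varphi=\frac{\Delta\vartheta}{1+|\Delta\vartheta|^2},\qquad \bar\vartheta=\frac{\varphi}{1+|\Delta\vartheta|^2},$$

$$\hat e=w^T\Delta\vartheta+\int_{t-T}^te^{-\gamma(t'-t+T)}(x^TQx+U(u))\,dt',$$

$$I_0=2\int_{t-T}^te^{-\gamma(t'-t+T)}\tau^T(\tanh\tau-\operatorname{sgn}\tau)\,dt'.$$

With $D(\tau)=\operatorname{diag}(\operatorname{sech}^2\tau_i)$, the update law of [5] is

$$\dot w=\xi\,\Phi(x)D(\tau)g^Tx+p,\qquad p=-\alpha|\hat e|^q\big[\bar\vartheta(\hat e+I_0)+(K_2-K_1\varphi^T)w\big]. \tag{4}$$

The first term is the stabilizing term. It is driven by $\Sigma=x^T\dot x$ through the *power gain*

$$\xi=\beta\,\Xi\,|\Sigma|^k, \tag{5}$$

where $\Xi=0$ for $\Sigma<0$ and $\Xi=1$ for $\Sigma>0$. Any $\Xi\in[0,1]$ is allowed at $\Sigma=0$, so sliding solutions are included.

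In [5], $\beta=\alpha$. Here $\beta$ is free, which amounts to rescaling the Lyapunov function $|x|^2/2$. The parameters $\alpha,q,k\ge0$, $K_1$, $K_2$ and $T$ are arbitrary but fixed.

More generally, a *switched gain bounded by $\beta$* is any measurable $\xi(t)\in[0,\beta]$ that vanishes when $\Sigma<0$. It may depend on the whole trajectory. Near the origin, (5) is such a gain.

If $|x|\le\bar x\le1$ on $[t-T,t]$, then $|\Delta\vartheta|=O(\bar x)$ and both integrals above are bounded. Thus, for a constant $M$,

$$|p|\le M(1+\bar x|w|)^q(1+|w|). \tag{6}$$

No other property of $p$ is used. The results therefore also cover the law of [4], restated in [6, Eq. (34)], which satisfies (5) and (6) with $k=q=0$.

A *start of size $r$* is an initial condition with $|x(0)|=r$, $\Sigma(0)=0$, weights $w(0)=w_0$ and constant history on $[-T,0]$. The Lyapunov function is stationary at a start, so the term only has to keep it from rising. The *holding time* is

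$$H_\epsilon=\inf\{t\ge0:|x(t)|\ge(1+\epsilon)r\}.$$

All statements apply to every absolutely continuous solution, continued as long as it stays bounded.

The *orientation* is $\omega=\operatorname{sgn}(g^Tx\times u)$. Suppose $\tau^0=\Phi(0)^Tw_0\ne0$. On a small circle $|x|=r$, the function $\Sigma/r$ is uniformly close to $-(x/r)^Tg\tanh\tau^0$. By the intermediate value theorem, there is a start near each of the two directions orthogonal to $g\tanh\tau^0$. These starts have opposite orientations. A start with $\omega=1$ is called *positive*.

### B. Motion near the switching surface

Put $\ell=\log\beta$ and let $r\le\ell^{-2}$. Write $x=rz$, measure time in units of $r$, and denote the new derivative by a prime. Define

$$b=g^Tz,\qquad s=D(\tau)b,\qquad \sigma=b^Tu,\qquad \zeta=r^2\xi,\qquad \mu=\min_i|\tau_i|.$$

The letters $c$ and $M$ denote positive constants independent of $\beta$, $r$ and $\xi$. The symbol $o(1)$ refers to $\beta\to\infty$ with $w_0$ bounded.

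Fix a sufficiently small $\sigma_0>0$, depending only on $g$. For a solution from a start, an interval $[0,t_*]$ is *regular* if $t_*\le(\log\ell)^2$ and, throughout it,

$$\tfrac12\le|z|\le2,\qquad |\sigma|\le\sigma_0,\qquad |\tau|\le\ell^{5/4},\qquad |w|\le\ell^{3/2}.$$

On such an interval, (1), (2), (4) and (6) give

$$z'=gu+O(\ell^{-2}),\qquad \Sigma/r=\sigma+O(\ell^{-2}), \tag{7}$$

$$\tau'=\zeta\big(\Gamma+O(\ell^{-2})\big)s+O(\ell^{-1/2}), \tag{8}$$

$$\sigma'=|gu|^2-\zeta s^T\big(\Gamma+O(\ell^{-2})\big)s+O(\ell^{-1/2}). \tag{9}$$

The drift enters only through the bound $|f(x)|=O(\ell^{-2})$ for $|x|\le2r$.

**Lemma 1.** For large $\beta$, the following hold on a regular interval.

(a) $ce^{-2\mu}\le|s|\le Me^{-2\mu}$, $\int\zeta|s|\le\ell^{3/2}$, and $|w|\le|w_0|+M(1+|\tau|)$.

(b) $\sigma\ge-\ell^{-1/4}$, $|z|\ge1-o(1)$, and $\int|\sigma|\le M$. Moreover, $\sigma^2\le M_g(|z|^2-1)+o(1)$, where $M_g$ depends only on $g$.

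(c) Suppose the gain is (5) and $\beta r^{2+k}e^{-2\mu}\ge\ell^{k+3}$ throughout the interval. Then $|\sigma|\le\ell^{-1/4}$ and $|z|=1+o(1)$.

*Proof.* (a) The upper bound on $|s|$ is immediate. Next, $b^Ts\ge ce^{-2\mu}$. This is clear if $|\tau|_\infty\le1$. Otherwise suppose, for example, that $|\tau_1|\ge\max(1,|\tau_2|)$. Then $|b_1|\tanh1\le|b_2|+\sigma_0$, which forces $|b_2|\ge c$ and proves the inequality. It follows that $|s|\ge ce^{-2\mu}$ and $b^Ts\ge c|s|$.

By (7) and (8),

$$(b^T\Gamma^{-1}\tau)'\ge c\zeta|s|-M(1+|\tau|).$$

Integration gives $\int\zeta|s|=O(\ell^{5/4}(\log\ell)^2)$, which is at most $\ell^{3/2}$.

The projection of $w'$ on $\ker\Phi(0)^T$ is $O(r\zeta|s|+\ell^{-1/2})$, so its integral is $o(1)$. Also $\Phi(0)^Tw=\tau+o(1)$. These two facts give the bound on $w$.

(b) If $\sigma<-M\ell^{-2}$, then $\zeta=0$, and (9) gives $\sigma'\ge-M\ell^{-1/2}$. Since $\sigma(0)=O(\ell^{-2})$, it follows that $\sigma\ge-\ell^{-1/4}$. Writing $\sigma_+=\max(\sigma,0)$, equation (7) now yields

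$$|z(t)|^2-1=2\int_0^t\sigma_++o(1).$$

This proves the next two claims. By (9), $\sigma'\le M_g$. Integrating $(\sigma_+^2)'\le2M_g\sigma_+$ proves the last one.

(c) A rise of $\sigma$ from $\frac12\ell^{-1/4}$ to $\ell^{-1/4}$ takes time at least $c\ell^{-1/4}$. During that rise, $\zeta|s|\ge c\ell^{k+3}\ell^{-k/4}$. This contradicts the integral bound in (a). The estimate on $|z|$ follows from the identity in (b). ∎

Let $\psi$ be a continuous polar angle of $\tau\ne0$. For integers $j$, define

$$N=\begin{cases}\Lambda^{-j}\,\big|\tau_1-\tfrac BC\tau_2\big|,&|\psi-j\pi|\le\tfrac\pi4,\\[4pt] \Lambda^{-j}\,\dfrac{1-B/C}{1-B/A}\,\big|\tau_2-\tfrac BA\tau_1\big|,&|\psi-j\pi-\tfrac\pi2|\le\tfrac\pi4.\end{cases} \tag{10}$$

By (3), the formulas agree on the sector boundaries. By Assumption 2,

$$\log N=\log|\tau|-\frac\psi\pi\log\Lambda+O(1). \tag{11}$$

A level set of $N$ is a polygonal spiral whose edges are parallel to the columns of $\Gamma$. It expands by $\Lambda$ in each half-turn. The next lemma shows that large weights follow this spiral.

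**Lemma 2.** There is $R_0$ with the following property for large $\beta$. Suppose $|\tau|\ge R\ge R_0$ on a subinterval $[t_1,t_2]$ of a regular interval, and put $E=(R^{-1}+\ell^{-2})(1+t_2-t_1)$. Then $\omega$ is constant there, and

$$\omega\,\big(\psi(t_2)-\psi(t_1)\big)=\frac\pi\Pi\int_{t_1}^{t_2}\frac{dt}{|z|}+O(1+E), \tag{12}$$

$$\log\frac{N(t_2)}{N(t_1)}=O(E), \tag{13}$$

$$\log\frac{|\tau(t_2)|}{|\tau(t_1)|}=\omega\,\frac{\log\Lambda}\Pi\int_{t_1}^{t_2}\frac{dt}{|z|}+O(1+E). \tag{14}$$

The implied constants do not depend on $R$ or $w_0$.

*Proof.* Decomposing $b$ along $u$ and its perpendicular gives

$$b=\omega\rho\,(-\tanh\tau_2,\ \tanh\tau_1)^T+O(|\sigma|),\qquad c\le\rho\le M. \tag{15}$$

In particular, $\omega$ cannot change.

The first step is to show that $\omega\,\tau\times\Gamma s\ge c|\tau||s|$. Consider $\omega=1$ and $\tau_1\ge|\tau_2|$. Then $b_2\ge c$, so $s_2\ge c|s|$. Also,

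$$\tau\times\Gamma s=(C\tau_1-B\tau_2)s_2+(B\tau_1-A\tau_2)s_1.$$

The first term is at least $c|\tau||s|$. Fix $\chi\in(B/C,1)$. If $|\tau_2|\ge\chi\tau_1$, both factors of the second term have sign $-\operatorname{sgn}\tau_2$, by (15). If $|\tau_2|<\chi\tau_1$, then $|s_1|\le Me^{-2(1-\chi)\tau_1}|s|$, and the second term is negligible for large $R_0$. The other sectors and the other orientation are treated in the same way. Hence (8) gives

$$\omega\psi'\ge\frac{c\zeta|s|-M\ell^{-1/2}}{|\tau|}. \tag{16}$$

Now let $\theta$ be a continuous polar angle of $z$, and put $e_\theta=(-\sin\theta,\cos\theta)^T$. The vectors $\tau$ and $\tanh\tau$ lie in the same quadrant. The map $g$ takes half-turns to half-turns. Since $\sigma$ is small, $gu$ stays nearly perpendicular to $z$, on a fixed side. Therefore $\theta'$ has constant sign, and the increments of $\psi$ and $\theta$ have equal absolute values up to $O(1)$.

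The radial component of $z'$ is $O(|\sigma|+\ell^{-2})$, and $|u|_\infty=1-O(1/R)$. Applying $g^{-1}$ to (7) gives

$$|z|\,|\theta'|\,|g^{-1}e_\theta|_\infty=1+O(|\sigma|+R^{-1}+\ell^{-2}).$$

The function $e\mapsto|g^{-1}e|_\infty$ is the support function of the parallelogram whose vertices are the rows of $\pm g^{-1}$. By Cauchy's perimeter formula, its integral over a half-turn is $\Pi$. Divide the last display by $|z|$ and integrate, using $\int|\sigma|\le M$. This proves (12), with the sign fixed by (16).

For (13), consider a sector with $|\tau_1|\ge|\tau_2|$. The linear form in (10) annihilates the second column of $\Gamma$, while

$$|s_1|\le Me^{-2(|\tau_1|-|\tau_2|)}|s|.$$

In the other sectors the indices are exchanged. Put

$$m(\psi)=\ell^{-2}+\exp\big(-2R\,\big||\cos\psi|-|\sin\psi|\big|\big).$$

By (8) and (16), almost everywhere,

$$|(\log N)'|\le M\,\frac{m(\psi)\zeta|s|+\ell^{-1/2}}{|\tau|}\le M\,m(\psi)\,\omega\psi'+\frac MR.$$

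The integral of $m$ over a period is $O(R^{-1}+\ell^{-2})$. Integration and (12) give (13). Finally, (14) follows from (11)–(13). ∎

The last lemma shows that the spiral can be reached from arbitrarily small nonzero values of $\tau$.

**Lemma 3.** If $\Lambda>1$, every nonzero forward orbit of the planar field

$$F(\tau)=\Gamma D(\tau)(-\tanh\tau_2,\ \tanh\tau_1)^T$$

is unbounded.

*Proof.* The field is a positive multiple of $\Gamma(-\sinh2\tau_2,\sinh2\tau_1)^T$. Put

$$y_1=\tau_1+\tau_2,\quad y_2=\tau_1-\tau_2,\quad Y_i=\tanh y_i,\quad a=A-C,\quad P_\pm=A+C\pm2B.$$

After division by $\cosh y_1\cosh y_2$, the field in the coordinates $y$ is

$$\tilde F=(-aY_1+P_+Y_2,\ \ -P_-Y_1+aY_2).$$

For the Dulac function $\varrho=(\cosh y_1)^{(A+C)/P_+}(\cosh y_2)^{(A+C)/P_-}$, differentiation gives

$$\operatorname{div}(\varrho\tilde F)=2aB\varrho\Big(\frac{Y_1^2}{P_+}+\frac{Y_2^2}{P_-}\Big)>0\qquad(y\ne0).$$

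The flow strictly expands the measure $\varrho\,dy$. Thus no compact set of positive area is forward invariant, and in particular there is no periodic orbit.

The origin is the only equilibrium. By the Poincaré–Bendixson theorem, a bounded nonzero orbit would accumulate there. The eigenvalues at the origin are $\pm2i\sqrt{AC-B^2}$, so such an orbit would wind around the origin and cross a short transversal ray at successively smaller radii. One such turn, closed by a segment of the ray, bounds a compact forward invariant region. This is a contradiction. ∎

### C. Sharp bound on the holding time

**Theorem III.1.** Let $\Lambda>1$ and $\Phi(0)^Tw_0\ne0$. There is $\epsilon_0>0$ such that the following holds for each $\epsilon\in(0,\epsilon_0]$. Every solution from a positive start of size $r$ with weights $w_0$ satisfies

$$H_\epsilon\le(1+\epsilon+o(1))\,\frac{\Pi}{\log\Lambda}\,r\log\log\beta\qquad(\beta\to\infty).$$

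The bound is uniform over $0<r\le(\log\beta)^{-2}$ and over all switched gains bounded by $\beta$.

*Proof.* Let $[0,t_*]$ be the maximal regular interval on which $|z|\le1+\epsilon$. By Lemma 1, $|\sigma|\le M\sqrt\epsilon+o(1)$ there. For small $\epsilon$, the same lemma shows that the interval can end only with $|z|=1+\epsilon$, with $|\tau|=\ell^{5/4}$, or with $t_*=(\log\ell)^2$. The last two possibilities are excluded in three steps.

**Step 1: entering the spiral.** Fix $R$ so large that the error per unit time in (12) and (14) is less than half the main term. Then there is $R_1>R$ with the following property. Once $|\tau|\ge R_1$ and $\omega=1$, the vector $\tau$ stays outside the disk of radius $R$, and at later times

$$|\tau(t_2)|\ge c\,|\tau(t_1)|\,e^{c(t_2-t_1)}\qquad(t_1\le t_2). \tag{17}$$

By Lemma 3, the orbit of $F$ from $\Phi(0)^Tw_0$ contains a compact initial arc that avoids zero and ends outside the disk of radius $R_1+1$. Near this arc, (15) holds with $\omega=1$ when $\sigma$ is small, with constants depending on $w_0$. Hence

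$$\tau'=\zeta\rho\,\big(F(\tau)+O(|\sigma|+\ell^{-2})\big)+O(\ell^{-1/2}).$$

The last error has integral $o(1)$. For small $\epsilon$, Gronwall's inequality shows that $\tau$ follows the arc as closely as desired, with $\int\zeta\rho$ as its time parameter.

Near the arc, $|gu|\ge c$. Integrating (9) gives $\int_0^t\zeta\ge ct-M$. Thus $|\tau|$ reaches $R_1$, with $\omega=1$, in bounded time, unless the interval has already ended.

**Step 2: growth.** By (17), $|\tau|$ stays above any prescribed constant after a further bounded time. Apply (14) with that larger constant in place of $R$. For each $\delta>0$, this gives

$$\log|\tau(t)|\ge(1-\delta)\,\frac{\log\Lambda}\Pi\int_0^t\frac{dt'}{|z|}-M_\delta. \tag{18}$$

**Step 3: the ceiling set by the gain.** By (12), $\psi$ advances by at least $\pi$ in every window of some fixed length $t_0$ after Step 1. By (14), $|\tau|$ changes by at most a bounded factor in such a window.

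Suppose $|\tau(t)|>M\ell$ with $M$ sufficiently large. Then $|\tau|\ge2\ell$ on $[t-t_0,t]$. In this window, $\psi$ crosses an arc of length $\pi/6$ centered on a diagonal, where $\mu\ge|\tau|/2\ge\ell$. On that arc,

$$\zeta|s|\le M\beta e^{-2\ell}=o(1).$$

Equation (8) gives $\psi'=o(1)$, so the arc cannot be crossed in time $t_0$. Therefore $|\tau|\le M\ell$ on $[0,t_*]$.

Combining this ceiling with (18) yields

$$\int_0^{t_*}\frac{dt}{|z|}\le(1+o(1))\,\frac\Pi{\log\Lambda}\log\ell. \tag{19}$$

Hence the interval ends with $|z|=1+\epsilon$, and $H_\epsilon=rt_*$. Since $|z|\le1+\epsilon$ on it, (19) proves the theorem. ∎

**Theorem III.2.** Let the gain be (5), let $W_0>0$, and let $\epsilon>0$ be smaller than a constant that depends only on $g$. Let $H^*$ be the infimum of $H_\epsilon$ over all solutions from starts of size $r$ with $|w_0|\le W_0$. If $\Lambda>1$, then

$$\boxed{\;H^*=(1+o(1))\,\frac{|g_1+g_2|+|g_1-g_2|}{|\det g|\,\log\Lambda}\;r\log\log\beta\;} \tag{20}$$

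as $\beta\to\infty$, uniformly for $\beta^{-1/(2k+4)}\le r\le(\log\beta)^{-2}$. This value is attained asymptotically from the positive starts of every fixed $w_0$ with $\Phi(0)^Tw_0\ne0$. If $\Lambda=1$, then $H^*/(r\log\log\beta)\to\infty$ in the same range.

*Proof.* Take any start with $|w_0|\le W_0$. Let $[0,t_1]$ be the maximal regular interval on which $|\tau|\le\ell/5$. There $\beta r^{2+k}e^{-2\mu}\ge\beta^{1/10}$, so Lemma 1(c) gives $\sigma=o(1)$ and $|z|=1+o(1)$. Thus $H_\epsilon\ge rt_1$, and either $t_1=(\log\ell)^2$ or $|\tau(t_1)|=\ell/5$.

In the second case, fix a large $R>|\tau(0)|$ and apply (14) from the last time at which $|\tau|=R$. This gives

$$\log\ell\le\Big(\frac{\log\Lambda}\Pi+\frac MR+o(1)\Big)t_1+M_R.$$

Since $R$ is arbitrary, this proves the lower bound in (20) and the assertion for $\Lambda=1$.

For the upper bound, take a positive start with $\Phi(0)^Tw_0\ne0$ and repeat the proof of Theorem III.1. Now $\sigma=o(1)$ throughout Step 1, so $\epsilon$ only has to be small enough to ensure $|\sigma|<\sigma_0$ in Lemma 1(b). That condition depends only on $g$.

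The interval $[0,t_1]$, on which $|z|=1+o(1)$, accounts for all but $o(\log\ell)$ of the right side of (19). Hence $t_*-t_1=o(\log\ell)$, and (20) follows. ∎

Note that the two theorems together show how far the gain of [5] can be improved in this regime. When $\Lambda>1$ and $\epsilon$ is small, no switched gain with the same bound lengthens the guaranteed holding time by more than a factor $1+\epsilon+o(1)$.

### D. Loss of the plant

The plant is said to be *lost* if it reaches a state from which every input with values in $[-1,1]^2$ gives $|x(t)|\to\infty$. Two parts of the next theorem use the condition

$$(g_1+g_2)^Tg_2<0, \tag{21}$$

with the inputs labeled as in Section II-B.

**Theorem III.3.** Let $\Lambda>1$ and let the gain be (5). There are $\delta,W_1,c,M>0$ such that the following hold for all large $\beta$ and all $r\in[\beta^{-\delta},(\log\beta)^{-2}]$. In each case the conclusion holds from some start of size $r$ with $|w_0|\le W_1$.

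(i) There is a drift, depending on $r$ but not on $\beta$, for which the plant is lost. It has Lipschitz constant at most $M/r$ and vanishes for $|x|\le(1+c)r$.

(ii) If (21) holds, then for any fixed drift, on which $c$ may depend,

$$\sup_t|x(t)|\ge c\,(\log\beta)^{-q/(1+q)}.$$

(iii) If (21) holds, the linear plant $\dot x=Lx+gu$ is lost whenever

$$M(\log\beta)^{q/(1+q)}\le L\le r^{-1}(\log\beta)^{-2}.$$

*Proof.* The initial weights are chosen so that the spiral stalls with both inputs saturated. Steps 1 and 2 are common to all cases. In case (i), Step 1 is carried out with $f=0$.

**Step 1: placing the stall.** Fix a small $\eta\in(0,1/8)$ and then a large $R$, and put $\delta=\eta/(2+k)$. Choose an even integer $j$ and $\nu\in[R,\Lambda^2R]$ such that

$$\Lambda^j\nu=(1-B/C)\sqrt\Lambda\,\ell/2.$$

Take a positive start with $w_0=\Phi(0)\Gamma^{-1}(\nu,0)^T$. Then $w_0$ is bounded independently of $\beta$, and one may take $\psi(0)=o(1)$.

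Consider the maximal regular interval on which $\mu\le(\frac12-\eta)\ell$. There $\beta r^{2+k}e^{-2\mu}\ge\beta^\eta$, so $\sigma=o(1)$ and $|z|=1+o(1)$. By (17), $|\tau(t)|\ge c\nu e^{ct}$. Summing (13) over unit intervals gives

$$|\log(N/\nu)|\le M/R+o(1).$$

Direct substitution in (10) shows that

$$\mu\le\frac{\Lambda^{j-1}N}{1-B/C}\quad(\psi\le j\pi),\qquad \mu=\frac{\Lambda^jN}{1-B/C}\quad(\psi=j\pi+\tfrac\pi4).$$

For $j\pi-\pi/4\le\psi\le j\pi$, the first bound uses $\tau_1\tau_2\le0$ and $\Lambda\le(C+B)/(C-B)$. The two right sides equal $N/\nu$ times $\ell/(2\sqrt\Lambda)$ and $\sqrt\Lambda\,\ell/2$, respectively. For small $\eta$ and large $R$, they lie on opposite sides of $(\frac12-\eta)\ell$.

Thus $\psi<j\pi+\pi/4$ throughout the interval. By (11) and (17), $|\tau|=O(\ell)$ and the interval has length $O(\log\ell)$. It must therefore end with $\mu=(\frac12-\eta)\ell$ and $j\pi<\psi<j\pi+\pi/4$. At that moment,

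$$\tau_2=(\tfrac12-\eta)\ell,\qquad \tau_1=\tfrac BC\tau_2+\Lambda^jN\ge(\tfrac12+3\eta)\ell. \tag{22}$$

Also $|w|\le M\ell$ by Lemma 1, and $b_2\ge c$ by (15).

**Step 2: the control stays frozen.** Return to the original time scale and restart the clock at (22). For any speed bound $M_0$, there is $c_1>0$ with the following property. Suppose that

$$h\le c_1\ell^{-q/(1+q)},\qquad |\dot x|\le M_0\ \text{ and }\ g_2^Tx\ge0\ \text{ on }[0,h]. \tag{23}$$

Then $\tau_1,\tau_2\ge\ell/4$ on $[0,h]$.

To prove this, consider the initial interval on which $\tau_1\ge(\frac12+\eta)\ell$ and $|w|\le M_1\ell$, with $M_1$ chosen below. The first channel's contribution to $\dot w$ is $O(\beta e^{-2\tau_1})=o(1)$. Put

$$a(t)=\xi\,(g_2^Tx)\operatorname{sech}^2\tau_2\ge0,$$

and let $\phi_2$ be the second column of $\Phi(x)$. Then

$$\dot w=a\phi_2+d_1,\qquad \dot\tau=a\,\Phi^T\phi_2+d_2.$$

Since $|x|\le2r+M_0h$, estimate (6) gives

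$$\int(|d_1|+|d_2|)\le M_2\,\ell h(1+h\ell)^q\le\eta\ell,$$

where $M_2$ depends on $M_0$ and $M_1$, and $c_1$ is sufficiently small.

For small $c_1$, the vector $\Phi^T\phi_2$ is close to $(B,C)^T$, so both of its entries are positive. Hence neither $\tau_i$ falls more than $\eta\ell$ below its value in (22). Further, $a=o(1)$ when $\tau_2\ge\ell$, so $\tau_2\le2\ell$. This gives $\int a\le M\ell$ and $|w|\le M\ell$, with $M$ independent of $M_1$. Choosing $M_1>M$ shows that the initial interval is all of $[0,h]$, and the property follows.

Consequently, as long as (23) holds,

$$\dot x=f(x)+\bar v+o(1),\qquad \bar v=-(g_1+g_2).$$

**Case (i).** Put $G=|g_1|+|g_2|$ and $f(x)=\lambda(|x|/r)\,x/r$. Here $\lambda$ is a smooth nondecreasing function, equal to $0$ on $[0,1+\epsilon]$ and to $2G$ on $[1+2\epsilon,\infty)$. This drift vanishes throughout Step 1.

In scaled time, $z'=\lambda z+\bar v+o(1)$. Since $b_2\ge c$ initially and $b_2'\ge-M$ while $b_2\ge0$, condition (23) holds for a scaled time $h_0>0$ that depends only on $g$. Initially $z^T\bar v=o(1)$, so $z^T\bar v\ge|\bar v|^2t-o(1)$. Therefore

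$$|z(h_0)|^2\ge1+|\bar v|^2h_0^2-o(1).$$

Choose $\epsilon$ with $(1+2\epsilon)^2<1+|\bar v|^2h_0^2$. The state then passes the radius $(1+2\epsilon)r$. Beyond it, every input gives $\frac d{dt}|x|\ge G$, so the plant is lost.

**Case (ii).** On a time interval of length $h=c_1\ell^{-q/(1+q)}$, the drift is $O(r+h)$. For small $c_1$, condition (21) gives $g_2^T\dot x>0$. Hence (23) persists up to time $h$, and $|x(h)|\ge|\bar v|h/2$.

**Case (iii).** Step 1 applies uniformly in $L$, because $Lr\le\ell^{-2}$. During Step 2,

$$x(t)=e^{Lt}x(0)+\frac{e^{Lt}-1}L\,\big(\bar v+o(1)\big).$$

By (21), $g_2^Tx$ stays positive. Fix $h_0$ with $(e^{h_0}-1)|\bar v|>2G$. The speed is bounded independently of $L$ up to time $h=h_0/L$, and the assumed lower bound on $L$ ensures (23). At time $h$, one has $L|x|>G$. Every input gives $\frac d{dt}|x|\ge L|x|-G$, so the plant is lost. ∎

Note that these results concern confinement during learning. They do not contradict ultimate boundedness of the state under the global form of Assumption 5 of [5], which already makes the state ultimately bounded for every bounded input. The plants in (i) and (iii) are stabilizable only on a bounded region, and the stabilizing term fails to keep them there.

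## IV. Results for explicit designs

Take the regressor $\vartheta=(x_1,x_2,x_1^2,x_2^2,x_1x_2)^T$, which is the planar version of the one used in [5], with $g_1=(4,3)^T$ and $g_2=(-1,3)^T$. Then

$$\Gamma=\frac14\begin{pmatrix}25&5\\5&10\end{pmatrix},\qquad \Lambda=2,\qquad \Pi=\frac{5+3\sqrt5}{15}.$$

Large weights double in every half-turn. In the range of Theorem III.2, the worst-case holding time is about $1.13\,r\log\log\beta$. To leading order, the gain must be squared to obtain one more half-turn.

This remains true when the critic is exact and the Lyapunov function is ideal. Let $Q=(2+\gamma)I$ and

$$f(x)=-x+\sum_{i=1}^2g_i\,\frac{\log\cosh(g_i^Tx)}{g_i^Tx},$$

with the quotient extended by zero. Then $V^*=|x|^2$ solves the Hamilton–Jacobi–Bellman equation

$$(\nabla V^*)^Tf+x^TQx-\gamma V^*-2\sum_i\log\cosh\big(\tfrac12g_i^T\nabla V^*\big)=0.$$

It lies in the span of the regressor. Since $\log\cosh a\le a\tanh a$, its policy $u^*$ satisfies $x^T(f+gu^*)\le-|x|^2$ everywhere. Formula (20) applies unchanged.

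For a second design, replace the feature $x_2$ by $3x_2$, and take $g_1=(4,1)^T$ and $g_2=(-1,1)^T$. The matrix $\Gamma$ is the same, and $(g_1+g_2)^Tg_2=-1$. Thus (21) holds for this design and all nearby ones.

Consider $\dot x=Lx+gu$ with $L$ large. The fixed critic $2L\,x^T(gg^T)^{-1}x$ gives $u=-\tanh(2Lg^{-1}x)$, which makes $|x|$ decrease on a ball of radius $c/L$. Nevertheless, Theorem III.3(iii) shows that the learning law loses this plant from a state of norm $\beta^{-\delta}$ and bounded weights. For $q=0$, this happens at every sufficiently large $\beta$. For $q>0$, it happens throughout

$$L^{2/\delta}\le\beta\le\exp\big(cL^{1+1/q}\big).$$

With the value $q=0.1$ used in [5], the upper end is $\exp(cL^{11})$.

## V. Conclusion

For small states of planar plants with two moderately coupled saturated inputs, the stabilizing term can wind up the critic while holding the Lyapunov function almost constant. Unless the channels are orthogonal or of equal length, the guaranteed holding time grows only doubly logarithmically with the gain. Its exact leading constant has been found for the law of [5], and no switched scalar gain with the same bound improves its order. The windup can end in the loss of a locally stabilizable plant.

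The analysis does not cover three or more inputs, strong coupling, probing noise, exactly zero initial weights, or a rate $\alpha$ that grows with $\beta$. Whether the exponent $q/(1+q)$ in Theorem III.3 is sharp remains open.
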